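# Multi-prompt evaluation over factorial template pools at logarithmic overhead

Claude

*Autonomous unpublished manuscript*

## Abstract

Pools of prompt templates are often built by crossing formatting choices, so that $d$ features with $q$ options each give $q^d$ templates. PromptEval estimates the distribution of an LLM's accuracy over such a pool by fitting a logistic model to the features. We ask whether the evaluation budget must grow with the number of features, and show that it need not. Under the additive logistic model with unknown example difficulties, the minimax budget for Wasserstein error $\epsilon$ is of order
$$q\log_q(1/\epsilon)/\epsilon^{2},$$
up to a factor $(\log\log(1/\epsilon))^3$, for all $q\lesssim1/\epsilon$ and **all** $d\ge\log_q(1/\epsilon)$. For fixed $q$, the whole distribution therefore costs about $\log(1/\epsilon)$ single-prompt evaluations, while the model-free optimum costs $1/\epsilon$ of them. The saving requires a new design: under two-way balanced sampling, the budget of every estimator grows at least as $\sqrt d/\epsilon^2$ until it reaches $\epsilon^{-3}$.

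## 1 Introduction

The accuracy of a large language model (LLM) changes with the formatting of its prompt [17]. Polo et al. [15] therefore propose to report the distribution of accuracy over a pool of templates. Their MMLU pool is generated by swapping separators, spaces and operators, and one version of their method, PromptEval, uses such features as covariates in a logistic model. They prove consistency, assuming that the coefficients are estimated consistently. Empirically, a budget of a few single-prompt evaluations is enough.

Such a pool can always be enlarged by varying one more feature, such as casing, option labels or the wording of one sentence. Each new feature multiplies the number of templates and adds coefficients to the model. *How much does it add to the budget?*

Estimating one template's accuracy to within $\epsilon$ takes order $\epsilon^{-2}$ evaluations. For the distribution, the usual parametric count of coefficients suggests $qd/\epsilon^2$. Ignoring the model costs $\epsilon^{-3}$, which is optimal for unstructured populations [13]. We show that the cost stops growing at about $\log_q(1/\epsilon)$ features, even if far more features than that affect accuracy.

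Our main contributions are:

- We propose (§3) TiedEval, which ties features together at random and evaluates the resulting small pools. Its budget is $O(q\log_q(1/\epsilon)(\log\log(1/\epsilon))^3/\epsilon^2)$ for every $d$.
- We prove (§4) that no adaptive method can save more than the $\log\log$ factor, and we remove that factor when $d\le q\log_q^2(1/\epsilon)$.
- We prove (§4) that no estimator attains this budget for large $d$ from the sampling scheme of [15].
- We show (§5) that the overhead remains polylogarithmic under interactions of any fixed order, for fixed $q$.

### 1.1 Related work

**Distributions of means.** Tian et al. [18] and Vinayak et al. [19] estimate a population of coin biases from equally many tosses per coin. Liu [13] shows that the optimal total budget is $\Theta(\epsilon^{-3})$ when allocation is free. His upper bound, like ours, uses multilevel Monte Carlo [8, 9], and his lower bound also uses order-preserving perturbations. It is the best bound independent of $d$ that we know of for our problem. Wang et al. [20] study single functionals of such populations.

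**Estimation without fitting the model.** The variance explained by a linear model can be estimated from order $\sqrt d$ random observations, and no fewer [7, 10, 11]. Our lower bound for balanced sampling uses the second-moment argument of that literature. Our upper bound concerns the entire law, which may be far from Gaussian at every scale above $\epsilon$.

**Tools.** Random tying is the random subgrid of Amireddy et al. [1, 2], who use hypercontractivity to show that it samples sets with small additive error. We need a relative bound for rare sets, with the right dependence on $q$. We also use inverse binomial sampling [6], the Poisson estimator of an exponential [3], and the Littlewood–Offord principle that a large characteristic function forces coefficients close to a lattice [16].

## 2 Problem statement

The pool is $\mathcal I=[q]^d$ with $q\ge2$. Template $x$ has an unknown logit $\theta(x)\in[-R,R]$, where $R\ge1$ is a known constant. Examples $j=1,2,\dots$ have unobserved difficulties $\beta_j$, drawn independently from an unknown law on $[-R,R]$. Given the difficulties, the correctness scores are independent, with
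$$Y_{xj}\sim\text{Bernoulli}\big(\sigma(\theta(x)-\beta_j)\big),$$
where $\sigma$ is the logistic function. An evaluation reveals one $Y_{xj}$.

The performance of template $x$ is $S(x)=G(\theta(x))$, where $G(z)=\mathbb E\,\sigma(z-\beta_1)$ is unknown. Our target is the law $F$ of $S(X)$ for $X$ uniform on $\mathcal I$. As in [15], the loss is $W_1(F,\hat F)$, the average absolute error of the quantiles.

A method *succeeds* if $\Pr(W_1(F,\hat F)\le\epsilon)\ge2/3$ on every instance in the class considered. It may choose its evaluations adaptively. If performance is instead defined as an average over $J$ examples, as in [15], the target moves by at most $1/(2\sqrt J)$ in expected $W_1$. Our upper bounds thus apply, up to constants, to benchmarks with at least as many examples as the budget.

We write
$$L=\log(1/\epsilon),\qquad K=\frac{qL}{\log q},\qquad m=\Big\lceil\frac{4K^2}{q-1}\Big\rceil,\qquad \eta=\epsilon L .$$
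For $q\le1/\epsilon$ we have $K\ge\max(q,L)$. For a function $g$ on $[q]^n$, the average $\bar g$ and all norms refer to the uniform measure. We call $g$ *additive* if it is a sum of functions of single coordinates. Constants $c,C$ depend only on $R$ and may change between lines.

## 3 Distribution estimation on tied pools

We estimate the law of the logit $\theta(X)$ and the curve $G$ separately. Most of the work concerns the former.

### 3.1 Measurements and tied pools

Fix a reference template $x_0$. After shifting logits and difficulties together, we may assume that $\theta(x_0)=0$ and that all of them lie in $U=[-2R,2R]$.

To *measure* $x\ne x_0$, evaluate the pair $(x,x_0)$ on fresh examples until both outcomes $(1,0)$ and $(0,1)$ have appeared. If they first appear at trials $n_{10}$ and $n_{01}$, return
$$\xi=\sum_{1\le i<n_{01}}\frac1i-\sum_{1\le i<n_{10}}\frac1i .$$
For $x=x_0$, return $0$. A measurement is unbiased for $\theta(x)$ and has second moment at most a constant $v$ (Lemma 1).

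A *random tying with $n$ groups* is the map
$$\tau:[q]^n\to[q]^d,\qquad \tau(y)_k=\pi_k(y_{b(k)}),$$
where the groups $b(k)\in[n]$ and the permutations $\pi_k$ of $[q]$ are independent and uniform. We measure $\theta\circ\tau$ at $y$ by measuring the template $\tau(y)$. If $\theta$ is additive, then so is $\theta\circ\tau$.

### 3.2 Unbiased estimation of the smoothed distribution

Fix a kernel $\kappa$ whose Fourier transform $\hat\kappa$ is real, even, smooth, supported on $[-1,1]$, and equal to $1$ on $[-\frac12,\frac12]$. Put
$$f_{h,u}(z)=\int_{-\infty}^{(u-z)/h}\kappa,\qquad w_{h,u}(z)=\frac1{1+(u-z)^2/h^2}.$$
The Fourier transform of $(1+z^2)\kappa^{(j)}(z)$ is supported on $[-1,1]$ and bounded by $C(j+1)^2$. Hence, for an absolute constant $A$,
$$|f_{h,u}^{(j)}|\le(A/h)^j\,w_{h,u}\qquad(j\ge1).\tag{1}$$

For a function $\vartheta$ on $[q]^n$, let $H[\vartheta]$ be its distribution function, and let $H_h[\vartheta](u)=\overline{f_{h,u}\circ\vartheta}$ be the smoothed version. Define
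$$Z(a,a')=q\mathbf 1\{a=a'\}-1,\qquad\Gamma(y,y')=1+\sum_{b=1}^nZ(y_b,y'_b).$$
Thus $\Gamma$ is the kernel of the orthogonal projection onto additive functions.

To estimate $H_h[\vartheta]$, draw a Poisson number of independent uniform points $y_i\in[q]^n$, with mean $T=vA^2K/h^2$. Take a measurement $\xi_i$ of $\vartheta$ at each. Let $e_j(y)$ be the $j$-th elementary symmetric polynomial of the numbers $\xi_i\Gamma(y_i,y)/T$, and set
$$\hat H_h[\vartheta](u)=\sum_{j\ge0}f_{h,u}^{(j)}(0)\,\overline{e_j}.\tag{2}$$
On a pool with $m$ groups, this resolves scale $h$ with order $K/h^2$ measurements, although that pool has order $K^2$ coefficients.

### 3.3 Combining scales

Coarse scales need many tied pools, each measured roughly. Fine scales need few pools, each measured precisely. Most scales can be skipped, because a cheap pilot (Lemma 5) finds a number $\delta$ with two properties. The function $\theta$ is known to accuracy $\delta$, and its law has negligible structure at scales between $4\eta$ and $\delta/L$.

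> **Algorithm 1: TiedEval**
>
> 1. If $d>\lceil\epsilon^{-2}\rceil$, draw a random tying $\tau_0$ with $\lceil\epsilon^{-2}\rceil$ groups, and use $\theta\circ\tau_0$ in place of $\theta$ in steps 2–4.
> 2. Compute the pilot $(\tilde\theta,\delta)$ of Lemma 5.
> 3. List the scales $\epsilon,2\epsilon,4\epsilon,\dots,h^*$, where $h^*$ is the first that is at least $\delta$. Discard those in $[4\eta,\delta/L]$. Let $M$ be the number left.
> 4. For each remaining $h$, average $\lceil(Mh/\epsilon)^2\rceil$ independent copies of
> $$\Delta_h=\begin{cases}\hat H_h[\theta\circ\tau]-\hat H_{2h}[\theta\circ\tau],&h<h^*,\\ \hat H_h[\theta\circ\tau]-H_h[\tilde\theta\circ\tau]+H_h[\tilde\theta],&h=h^*.\end{cases}$$
> Each copy uses a new tying $\tau$ with $m$ groups. Let $\tilde H$ be the sum of the averages.
> 5. Let $\hat\mu$ be a law on $U$ whose distribution function is closest to $\tilde H$ in $L^1(U)$.
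> 6. Compute $\hat G$ as in Lemma 6. **Return** the image $\hat F$ of $\hat\mu$ under $\hat G$.

## 4 Theoretical guarantees

Our first condition is the linear model of [15] with one indicator covariate per option.

**Condition 1.** The logit is additive: $\theta(x)=\psi_0+\sum_{k=1}^d\psi_k(x_k)$.

The second condition, with a small constant $c_0>0$, fixes the range of interest. Once $q$ reaches order $1/\epsilon$, our bound meets the model-free rate $\epsilon^{-3}$.

**Condition 2.** $q\epsilon\le c_0$ and $q^d\ge1/\epsilon$.

Let $B^*$ be the least budget of a method that succeeds on all instances satisfying Condition 1. All proofs are in Appendix B.

**Theorem 1.** *Under Condition 2,*
$$c\,\frac{q\log_q(1/\epsilon)}{\epsilon^2}\ \le\ B^*\ \le\ C\,\frac{q\log_q(1/\epsilon)}{\epsilon^2}\big(\log\log(1/\epsilon)\big)^3 .$$
*If also $d\le q\log_q^2(1/\epsilon)$, the upper bound holds without the last factor.*

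The logarithm has a simple meaning. About $\log_q(1/\epsilon)$ features can act as separate digits of the score, and then each of their coefficients is visible in $F$. The theorem says that no arrangement of more features is much harder.

Two-way balanced sampling [15, Algorithm 2] always picks a uniformly random template among those evaluated least. On a large pool it never repeats a template, and this is costly.

**Theorem 2.** *Assume Condition 2 and $d\le c_0/\epsilon^2$. If the evaluations are chosen by two-way balanced sampling, every estimator that succeeds under Condition 1 needs a budget of at least $c\sqrt{qd}/\epsilon^2$.*

## 5 Further application: interacting features

Formatting choices may interact. The tying step does not use additivity, so a bound independent of $d$ still holds.

**Theorem 3.** *Let $q\epsilon\le c_0$ and $r\ge1$. Over all logits that are sums of functions of at most $r$ features each, there is a successful method with budget $(CK)^{2r}L^3/\epsilon^2$.*

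## 6 Conclusion

Under the model behind PromptEval, the performance distribution over a factorial pool costs only slightly more than one template's performance, however many features are varied. The saving comes from choosing related templates and from estimating the distribution without first estimating every score. We leave open whether the $\log\log$ factor is necessary, and what the exact power of the logarithm is under interactions. Appendix A lists limitations.

## Appendix A Limitations

We count evaluations only. Computing (2) directly requires a sum over $q^m$ points, the constants are large, and we report no experiments. The guarantees assume a correctly specified model and a supply of fresh examples.

Some structure on the pool is also necessary. An additive model places no restriction on the logits of the $d$ one-hot points of $\{0,1\}^d$. On that pool, our lower-bound argument with $s=1$ gives $cd/\epsilon^2$ for $d\le c_0/\epsilon$.

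## Appendix B Theoretical results

### B.1 Auxiliary lemmas

We repeatedly use the median of means. For a variable of variance at most $V$, it estimates the mean to within $a$, with failure probability $\alpha$, from $C\lceil V/a^2\rceil\log(2/\alpha)$ samples.

**Lemma 1.** *A measurement of $x$ uses at most $C$ evaluations in expectation. It satisfies $\mathbb E\xi=\theta(x)$ and $\mathbb E\xi^2\le v$, where $v$ depends only on $R$.*

*Proof.* Let $x\neq x_0$. Given the difficulty, the probabilities of $(1,0)$ and $(0,1)$ have ratio $e^{\theta(x)}$. The unconditional probabilities $p_{10},p_{01}$ therefore have the same ratio, and both are at least $c$. If $n$ is geometric with parameter $p$, then
$$\mathbb E\sum_{1\le i<n}\frac1i=\sum_{i\ge1}\frac{(1-p)^i}{i}=-\log p .$$
So $\mathbb E\xi=\log(p_{10}/p_{01})=\theta(x)$. Both $|\xi|$ and the cost are at most $2(n_{10}+n_{01})$. ∎

For independent uniform $a,a'$, the variable $Z=Z(a,a')$ has mean $0$ and variance $q-1$, and $|Z|\le q-1$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
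$$\mathbb Ee^{\lambda Z}\le e^{(q-1)\lambda^2}\qquad\text{for }|\lambda|\le1/(q-1).\tag{3}$$

Let $g$ be a function on $[q]^n$ with orthogonal (ANOVA) decomposition $g=\sum_{\mathcal S\subseteq[n]}g_{\mathcal S}$. With $y,y'$ independent and uniform, define
$$\Lambda_\rho(g)=\mathbb E\Big[g(y)g(y')\prod_b\big(1+\rho Z(y_b,y_b')\big)\Big]=\sum_{\mathcal S}\rho^{|\mathcal S|}\|g_{\mathcal S}\|_2^2 ,$$
$$N(g)=\|g\|_1+\epsilon^2\|g\|_\infty .$$

**Lemma 2.** *For $|\rho|\le1$, we have $|\Lambda_\rho(g)|\le e^{4K|\rho|}N(g)^2$.*

*Proof.* We use the sharp hypercontractive inequality ([12, 21]; see [14, Chapter 10]). For $s>2$ and $s'=s/(s-1)$, it states that
$$\Lambda_\rho(g)\le\|g\|_{s'}^2\quad\text{whenever}\quad0\le\rho\le\frac{\sinh(a/s)}{\sinh(a/s')},\quad a=\log(q-1).$$
For $q=2$ the threshold is $1/(s-1)$. For $q\ge3$ it is at least $a/(s\sinh a)\ge2a/(s(q-1))$. In both cases it is at least $\log q/(qs)=L/(Ks)$.

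As $|\Lambda_\rho|\le\Lambda_{|\rho|}$ and the case $\rho=0$ is trivial, assume $\rho>0$ and put $s=L/(K\rho)$. If $s>2$, the inequality applies, and
$$\|g\|_{s'}\le\|g\|_1^{1-1/s}\|g\|_\infty^{1/s}\le\epsilon^{-2/s}N(g)=e^{2K\rho}N(g).$$
If $s\le2$, then $\Lambda_\rho(g)\le\|g\|_2^2\le e^{2L}N(g)^2\le e^{4K\rho}N(g)^2$. ∎

**Lemma 3.** *Let $\tau$ be a random tying with $n$ groups and let $g:[q]^d\to\mathbb R$. Then $\mathbb E\,\overline{g\circ\tau}=\bar g$. Moreover:*

*(a) $\operatorname{Var}(\overline{g\circ\tau})\le\|g\|_2^2/n$.*

*(b) If $n=m$, then $\mathbb E\,N(g\circ\tau)^2\le CN(g)^2$.*

*Proof.* Each $\tau(y)$ is uniform, which gives the mean. Fix $y,y'$ that agree in a fraction $\alpha$ of their coordinates. The pairs $(\tau(y)_k,\tau(y')_k)$ are independent over $k$. Each is a uniform equal pair with probability $\alpha$, and a uniform unequal pair otherwise. Its density relative to the uniform law is therefore $1+\rho Z$, where
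$$\rho=\frac{q\alpha-1}{q-1}=\frac1{n(q-1)}\sum_bZ(y_b,y_b').$$
Averaging over $y,y'$ gives $\mathbb E(\overline{g\circ\tau})^2=\mathbb E\Lambda_\rho(g)$. Part (a) follows because $\mathbb E\rho=0$ and $|\mathbb E\rho^j|\le\mathbb E\rho^2\le1/n$ for $j\ge2$.

For (b), apply the same identity to $|g|$. Since $m\ge4K$, we may use (3) with $\lambda=\pm4K/(m(q-1))$. With Lemma 2 this gives
$$\mathbb E\|g\circ\tau\|_1^2\le N(g)^2\,\mathbb Ee^{4K|\rho|}\le2e^{16K^2/(m(q-1))}N(g)^2\le2e^4N(g)^2 .$$
Finally, $\|g\circ\tau\|_\infty\le\|g\|_\infty$. ∎

**Lemma 4.** *Let $\vartheta$ be additive on $[q]^n$ with $n\le m$. The estimator (2) has mean $H_h[\vartheta](u)$ and variance at most $CN(w_{h,u}\circ\vartheta)^2$.*

*Proof.* Write $f=f_{h,u}$, $w=w_{h,u}\circ\vartheta$ and $\hat f(y)=\sum_jf^{(j)}(0)e_j(y)$. By additivity, $\mathbb E[\xi_1\Gamma(y_1,y)]=\vartheta(y)$. Put $D(y,y')=\mathbb E[\xi_1^2\Gamma(y_1,y)\Gamma(y_1,y')]$.

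A product of Poisson$(T)$ many independent copies of a variable $\zeta$ has mean $\exp(T(\mathbb E\zeta-1))$. Therefore
$$\mathbb E\sum_{j,l}e_j(y)e_l(y')s^jt^l=\exp\big(s\vartheta(y)+t\vartheta(y')+st\,D(y,y')/T\big).$$
Replace each monomial $s^jt^l$ by $f^{(j)}(0)f^{(l)}(0)$. The resulting series converge absolutely, by (1) and the same calculation with absolute values. By Taylor's formula, the replacement turns $s^je^{sz}$ into $f^{(j)}(z)$. Writing $g_j=f^{(j)}\circ\vartheta$, we obtain
$$\mathbb E\hat f(y)\hat f(y')=\sum_{j\ge0}\frac{D(y,y')^j}{j!\,T^j}\,g_j(y)g_j(y').$$
The case $t=0$ similarly gives $\mathbb E\hat f(y)=g_0(y)$, which proves unbiasedness.

Since $\Gamma$ is a projection kernel,
$$v\Gamma(y,y')-D(y,y')=\mathbb E\big[(v-\mathbb E[\xi_1^2\mid y_1])\,\Gamma(y_1,y)\Gamma(y_1,y')\big].$$
Thus $0\preceq D\preceq v\Gamma$. By the Schur product theorem, the same order holds for entrywise powers. Averaging over $y,y'$, and then using (1) and the value of $T$, we get
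$$\operatorname{Var}\hat H_h[\vartheta](u)\le\sum_{j\ge1}\frac{v^j}{j!\,T^j}\mathbb E\big[\Gamma(y,y')^jg_j(y)g_j(y')\big]\le\mathbb E\big[e^{|\Gamma(y,y')|/K}w(y)w(y')\big].\tag{4}$$

For $\lambda=\pm1/K$, checking the two values of $Z$ shows that
$$e^{\lambda Z}=(\mathbb Ee^{\lambda Z})(1+\rho_\lambda Z),\qquad\rho_\lambda=\frac{e^{\lambda q}-1}{e^{\lambda q}+q-1}.$$
Here $|\rho_\lambda|\le\min(1,4/K)$, because $|\lambda|q\le1$. By (3) and Lemma 2, the right side of (4) is at most
$$e\cdot e^{m(q-1)/K^2}\sum_{\lambda=\pm1/K}\Lambda_{\rho_\lambda}(w)\le CN(w)^2 .\qquad∎$$

**Lemma 5.** *Let $\theta$ be additive with $d\le\lceil\epsilon^{-2}\rceil$, and let $\varphi(t)=\mathbb Ee^{it\theta(X)}$. From $Cq/\epsilon^2$ measurements one can compute a function $\tilde\theta$ and a number $\delta\in[\eta,2R]$ such that, with probability at least $0.97$,*
$$\|\tilde\theta-\theta\|_2\le\delta\quad\text{and}\quad|\varphi(t)|\le2e^{-ct^2\delta^2}+2R\epsilon^3\ \text{ for all }|t|\le\frac1{4\eta}.$$

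*Proof.* **Coefficients.** Center each $\psi_k$. For a measurement $\xi$ of a uniform $X$, we have $\psi_0=\mathbb E\xi$ and $\psi_k(a)=\mathbb E[\xi Z(X_k,a)]$. These variables have variance at most $vq$, and there are at most $\epsilon^{-3}$ of them. So $CqL/\eta^2$ measurements give estimates $\hat\psi_0,\hat\psi_k(a)$ that are all within $\eta$, with probability $0.99$. Condition on this event.

**Candidates.** Let $t$ range over the multiples of $\epsilon^3$ in $(0,1/(2\eta)]$. Let $[z]_t$ be the nearest point of $(2\pi/t)\mathbb Z$, with ties broken toward zero. If $|\hat z-z|\le2\eta$, then
$$|[\hat z]_t-z|\le3\,|[z]_t-z|.\tag{5}$$
Indeed, $2\eta$ is less than a quarter of the lattice spacing. If $z$ is within a quarter spacing of the lattice, both numbers round to the same point. Otherwise (5) holds because its left side is at most three quarters of the spacing.

With $a,a'$ independent and uniform on $[q]$, define
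$$\theta^t(x)=\hat\psi_0+\sum_k\mathbb E_{a'}\big[\hat\psi_k(x_k)-\hat\psi_k(a')\big]_t ,\qquad\delta_t=\|\theta^t-\theta\|_2,$$
$$z_k=\psi_k(a)-\psi_k(a'),\qquad\Sigma_t=\sum_k\mathbb E\big([z_k]_t-z_k\big)^2 .$$
Rounding is odd, so each term of the sum in $\theta^t$ is centered. Orthogonality, Jensen's inequality and (5) give
$$\delta_t^2\le\eta^2+9\Sigma_t.\tag{6}$$
Also $|\varphi(t)|^2=\prod_k\mathbb E\cos(tz_k)$, with nonnegative factors, and $1-\cos z\ge2z^2/\pi^2$ for $|z|\le\pi$. Hence
$$|\varphi(t)|\le\exp(-t^2\Sigma_t/\pi^2).\tag{7}$$

**Selection.** A function $g$ on $[q]$ satisfies $\|g\|_4^4\le q\|g\|_2^4$. Expanding the fourth moment of a sum of independent terms then gives $\|\theta^t-\theta\|_4^4\le Cq\delta_t^4$. By Chebyshev's inequality, the root mean square of $\theta^t-\theta$ over a batch of $Cq$ uniform templates lies in $[\delta_t/2,2\delta_t]$ with probability $0.9$. The median over $CL$ batches lies in that interval for all of the at most $\epsilon^{-4}$ grid points, with probability $0.99$.

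Estimate $\theta$ to within $\eta$ on all these templates, with probability $0.99$. This takes $CqL^2/\eta^2=Cq/\epsilon^2$ measurements. The medians computed from the estimates satisfy
$$\delta_t/2-\eta\le\hat\delta_t\le2\delta_t+\eta .$$
Let $t^*$ minimize $\hat\delta_t$, and set $\tilde\theta=\theta^{t^*}$ and $\delta=2(\hat\delta_{t^*}+\eta)$. Then $\delta\ge\delta_{t^*}$. By (6), every grid point $t$ satisfies
$$\delta\le4(\delta_t+\eta)\le8\eta+12\sqrt{\Sigma_t}.$$
Since $t\eta\le1/2$, (7) yields $|\varphi(t)|\le2e^{-ct^2\delta^2}$ on the grid. For other $t$, round $|t|$ up to the grid and use that $|\varphi|$ is even and $2R$-Lipschitz. If $\delta>2R$, replace $(\tilde\theta,\delta)$ by $(0,2R)$, which preserves both conclusions. ∎

**Lemma 6.** *Let $\mu$ be the law of $\theta(X)$. With $CL/\epsilon^2$ evaluations in expectation, one can compute a $\frac14$-Lipschitz function $\hat G$ such that $\int|\hat G-G|\,d\mu\le C\epsilon$ with probability at least $0.98$.*

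*Proof.* Let $\mathcal G$ be the set of mixtures of the functions $\sigma(\cdot-\beta)$, $\beta\in U$. Its members are $\frac14$-Lipschitz. They are also analytic and bounded by $1$ in the strip $|\operatorname{Im}z|\le\pi/2$. By Bernstein's approximation theorem, the difference of any two is within $\epsilon$ on $U$ of a polynomial of degree at most $\ell=\lceil CL\rceil$.

For such a polynomial $p$, each set $\{|p|>a\}$ is a union of at most $\ell+1$ intervals. These unions form a class of VC dimension $V=2\ell+2$. The relative VC inequality [4, Theorem 5.1] implies the following for the empirical measure $\mu_n$ of $n\ge V$ samples. With probability $1-\alpha$, every set $E$ in the class satisfies
$$\mu(E)\le2\mu_n(E)+\frac4n\big(V\log(2en/V)+\log(4/\alpha)\big).\tag{8}$$

Put $\epsilon_k=4^k\epsilon$, and run stages $k=1,2,\dots$ up to the first with $\epsilon_k\ge1$. At stage $k$, draw $V8^k$ uniform templates. For each, compute estimates $\hat\theta,\hat S$ of its logit and its performance that are both within $\epsilon_k$, except with probability $16^{-k}/100$. The total expected cost is at most
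$$\sum_kCV8^kk/\epsilon_k^2\le CL/\epsilon^2 .$$
By Markov's inequality, with probability $0.99$, at most a fraction $8^{-k}$ of the estimates fail at every stage $k$. With probability $0.99$, (8) holds at every stage with $\alpha=2^{-k}/100$. Assume both events.

Choose $\hat G\in\mathcal G$ such that, at every stage, $|\hat G(\hat\theta)-\hat S|\le2\epsilon_k$ for all but a fraction $8^{-k}$ of the templates. The true $G$ qualifies. Let $p$ approximate $\hat G-G$ as above. Then $|p(\theta(x))|\le5\epsilon_k$ for all but a fraction $2\cdot8^{-k}$ of the stage-$k$ templates. By (8),
$$\mu\big(|\hat G-G|>6\epsilon_k\big)\le Ck8^{-k}.$$
Since $|\hat G-G|\le1$, we conclude that $\int|\hat G-G|\,d\mu\le6\epsilon_1+C\sum_k\epsilon_{k+1}k8^{-k}\le C\epsilon$. ∎

### B.2 Proof of Theorem 1

**Part 1 (upper bound).** It suffices to reach error $C\epsilon$, because rescaling $\epsilon$ by a constant changes the budget by a constant factor. Write $\|\cdot\|_U$ for the norm of $L^1(U)$. Since $\kappa$ is a Schwartz function with integral $1$, the functions $f_{h,u}$ are bounded by $C$, and
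$$\int|f_{h,u}(z)-\mathbf 1\{z\le u\}|\,du\le Ch,\qquad\int|f_{h,u}(z)-f_{h,u}(z')|\,du\le C|z-z'|.\tag{9}$$

By Lemma 3(a), step 1 changes $H[\theta]$ by at most $4R\epsilon$ in expected $\|\cdot\|_U$. Condition on step 1 and on a successful pilot, and abbreviate $H_h=H_h[\theta]$. By (9), $\|H_\epsilon-H[\theta]\|_U\le C\epsilon$. Summing over the listed scales,
$$H_\epsilon=H_{h^*}+\sum_{h<h^*}(H_h-H_{2h}).$$

*Discarded scales.* The Fourier transform of $H_h-H_{2h}$ is
$$\big(\hat\kappa(ht)-\hat\kappa(2ht)\big)\varphi(-t)/(it),$$
which vanishes unless $1/(4h)\le|t|\le1/h$. If $4\eta\le h\le\delta/L$, these frequencies satisfy $|t|\le1/(4\eta)$ and $|t|\delta\ge L/4$. Lemma 5 and Fourier inversion give
$$\sup_u|H_h(u)-H_{2h}(u)|\le C(e^{-cL^2}+\epsilon^3)\le C\epsilon^3 .$$
There are at most $CL$ such scales, so together they contribute at most $C\epsilon$.

*Remaining scales.* These lie in $[\epsilon,4\epsilon L)$ or in $(\delta/L,2\delta)$, so $M\le C\log L$. By Lemmas 3 and 4, $\Delta_h$ is unbiased for the corresponding term of the sum. Up to a nonrandom term, $\Delta_h(u)$ equals $\overline{g_u\circ\tau}$ plus at most two estimation errors from Lemma 4, where
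$$g_u=\begin{cases}(f_{h,u}-f_{2h,u})\circ\theta,&h<h^*,\\ f_{h,u}\circ\theta-f_{h,u}\circ\tilde\theta,&h=h^*.\end{cases}$$
Apply Lemma 4 conditionally on $\tau$, and then Lemma 3(b). This gives
$$\sqrt{\operatorname{Var}\Delta_h(u)}\le C\big[N(g_u)+N(w_{h,u}\circ\theta)+N(w_{2h,u}\circ\theta)\big].$$
Each term integrates over $u\in U$ to at most $C(h+\epsilon^2)\le Ch$. This follows from (9), from $\int w_{h,u}(z)\,du=\pi h$, and at the top scale from $\|\theta-\tilde\theta\|_1\le\delta\le h^*$.

The average of $\lceil(Mh/\epsilon)^2\rceil$ copies therefore has expected $\|\cdot\|_U$ error at most $C\epsilon/M$. Its expected cost is at most $C(Mh/\epsilon)^2K/h^2=CKM^2/\epsilon^2$. Summing over scales,
$$\mathbb E\|\tilde H-H[\theta]\|_U\le C\epsilon$$
at expected cost $CKM^3/\epsilon^2$. Lemmas 5 and 6 add $C(q+L)/\epsilon^2\le CK/\epsilon^2$ to the cost.

*Output.* Let $\mu$ be the law of the original logit. The projection in step 5 at most doubles the $\|\cdot\|_U$ distance to its distribution function. For laws on $U$, this distance is $W_1$. Since $\hat G$ is $\frac14$-Lipschitz,
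$$W_1(\hat F,F)\le\tfrac14W_1(\hat\mu,\mu)+\int|\hat G-G|\,d\mu .$$
Stop the algorithm if its cost exceeds $20$ times the bound on its expectation. Apply Markov's inequality at the same level to the errors of steps 1 and 4. The total failure probability is at most $0.03+0.02+3(0.05)<1/3$.

If $d\le q\log_q^2(1/\epsilon)=K^2/q$, then $d\le m$. Replace steps 1–4 by $\tilde H=\hat H_\epsilon[\theta]$. Lemma 4 and the same integration give expected error $C\epsilon$ at cost $CK/\epsilon^2$. ∎

**Part 2 (lower bound).** Set all difficulties to $0$, so that $G=\sigma$. For $s\le d$, let $n=s\lfloor q/2\rfloor\ge sq/3$. For $\omega\in\{\pm1\}^n$, define
$$\phi_\omega(x)=\sum_{k\le s}\ \sum_{a\le q/2}\omega_{ka}\big(\mathbf 1\{x_k=2a\}-\mathbf 1\{x_k=2a-1\}\big).$$
Then $|\phi_\omega|\le s$.

We use one elementary fact. Let $\zeta$ be a sum of independent symmetric $\{0,\pm1\}$-valued variables, with variance $\varsigma^2\ge1/15$. Then $\mathbb E\zeta^4\le\varsigma^2+3\varsigma^4\le18\varsigma^4$, so Hölder's inequality gives
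$$\mathbb E|\zeta|\ge\varsigma/5.\tag{10}$$

Take $s=\max(1,\lfloor\frac12\log_q(1/\epsilon)\rfloor)$, so that $s\le d$ and $n\ge K/12$. For a large absolute constant $C_1$, set $\gamma=C_1\epsilon/\sqrt s$ and
$$\theta_\omega(x)=-\tfrac12+\sum_{k\le s}(x_k-1)q^{-k}+\gamma\phi_\omega(x).$$
For small $c_0$ we have $2\gamma s\le q^{-s}$. When $s=1$ this follows from $q\epsilon\le c_0$. Otherwise it follows from $q^s\le\epsilon^{-1/2}$ and $s\le L$.

Consequently $|\theta_\omega|\le1$, and every $\theta_\omega$ is nondecreasing in the lexicographic order of $(x_1,\dots,x_s)$. The monotone coupling is optimal on the line, so
$$W_1(F_\omega,F_{\omega'})=\|\sigma\circ\theta_\omega-\sigma\circ\theta_{\omega'}\|_1\ge\sigma'(1)\,\gamma\,\|\phi_\omega-\phi_{\omega'}\|_1 .$$
If $\omega$ and $\omega'$ differ in at least $n/10$ places, then $(\phi_\omega-\phi_{\omega'})/2$ has variance at least $s/15$. By (10), the distance then exceeds $2\epsilon$ once $C_1$ is large.

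Given a successful method, decode $\omega$ by choosing the $F_{\hat\omega}$ nearest to $\hat F$. The expected Hamming error is at most $\frac23\cdot\frac n{10}+\frac n3=0.4n$.

Let $P_\omega$ be the law of the transcript, and let $\omega^{ka}$ be $\omega$ with sign $(k,a)$ flipped. By Assouad's argument, the Hamming error averaged over $\omega$ is at least $\frac n2(1-\overline{\mathrm{TV}})$, where $\overline{\mathrm{TV}}$ is the average of $\mathrm{TV}(P_\omega,P_{\omega^{ka}})$ over $\omega,k,a$. Thus $\overline{\mathrm{TV}}\ge1/5$. By Pinsker's and Jensen's inequalities, the average KL divergence is at least $2/25$.

Any one evaluation is affected by at most $s$ of the flips. Each moves its logit by $2\gamma$ and contributes at most $(2\gamma)^2/8$ to the divergence. For an adaptive method with budget $B$, the chain rule gives
$$\sum_{k,a}\mathrm{KL}(P_\omega\,\|\,P_{\omega^{ka}})\le Bs\gamma^2/2=BC_1^2\epsilon^2/2 .$$
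Hence $B\ge cn/\epsilon^2\ge cK/\epsilon^2$. ∎

### B.3 Proof of Theorem 2

If $d<7\log_q(1/\epsilon)$, then $\sqrt{qd}\le3K$ and Theorem 1 applies. So assume $q^d\ge\epsilon^{-7}$, and suppose that $B\le c_1\sqrt{qd}/\epsilon^2$ for a small constant $c_1$. Since $qd\le\epsilon^{-3}$, we have $B^2\le c_1^2q^d$.

Set all difficulties to $0$, so that the choice of examples is irrelevant. Balanced sampling draws $B$ templates uniformly without replacement. Drawing them independently instead changes the law of the data by at most $B^2/q^d\le c_1^2$ in total variation, under any instance.

We compare $\theta=0$ with $\theta_\omega=\gamma\phi_\omega$ for uniform $\omega$, where now $s=d$ and $\gamma=C_1\epsilon/\sqrt d$. We have $|\theta_\omega|\le C_1\sqrt{c_0}\le1$. By (10), each $F_\omega$ is more than $2\epsilon$ from the point mass at $1/2$. A successful estimator therefore forces the two laws of the data to be at total variation distance at least $1/3$.

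Put $g_\omega=\tanh(\theta_\omega/2)$. One observation $(x,Y)$ has likelihood ratio $1+(2Y-1)g_\omega(x)$. For independent templates, it follows that
$$1+\chi^2=\mathbb E_{\omega,\omega'}\big(1+\langle g_\omega,g_{\omega'}\rangle\big)^B\le\mathbb E_{\omega,\omega'}e^{B\langle g_\omega,g_{\omega'}\rangle}.$$
Fix $\omega'$. The inner product is odd in $\omega$, so it has mean zero. Let $\iota$ swap options $2a-1$ and $2a$ of feature $k$. Flipping $\omega_{ka}$ turns $g_\omega$ into $g_\omega\circ\iota$, and
$$|\langle g_\omega-g_\omega\circ\iota,\ g_{\omega'}\rangle|=\tfrac12|\langle g_\omega-g_\omega\circ\iota,\ g_{\omega'}-g_{\omega'}\circ\iota\rangle|\le\gamma^2/q .$$
The last step holds because each difference is at most $\gamma$ in absolute value and vanishes outside a set of measure $2/q$.

A centered function of $n$ independent variables with differences bounded by $b$ has moment generating function at most $e^{\lambda^2nb^2/8}$ [5, §6.1]. With $n\le qd/2$, this gives
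$$1+\chi^2\le\exp\Big(\frac{B^2n\gamma^4}{8q^2}\Big)\le\exp\big(C_1^4c_1^2/16\big).$$
For small $c_1$, the total variation distance is at most $\frac12\sqrt{\chi^2}+2c_1^2<1/3$, a contradiction. ∎

### B.4 Proof of Theorem 3

Lemmas 1, 2, 3 and 6 do not use additivity. Each $\theta\circ\tau$ is again a sum of functions of at most $r$ coordinates. The projection onto such functions on $[q]^m$ has kernel
$$\Gamma_r(y,y')=\sum_{|\mathcal S|\le r}\prod_{b\in\mathcal S}Z(y_b,y'_b),\qquad|\Gamma_r|\le\big(1+m(q-1)\big)^r\le K_r:=(5K^2)^r .$$
Use $\Gamma_r$ and $T=vA^2K_r/h^2$ in (2). The proof of Lemma 4 is unchanged up to (4), which now holds with $\Gamma_r$ and $K_r$. Its right side is at most $e\|w\|_1^2$, so the conclusion of Lemma 4 holds.

Run Algorithm 1 without steps 1 and 2, taking $\tilde\theta=0$ and $\delta=2R$ and discarding no scale. Then $M\le CL$. Part 1 of the proof of Theorem 1 gives error $C\epsilon$ with budget $CK_rL^3/\epsilon^2$. Rescaling $\epsilon$ completes the proof. ∎
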